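# The minimax exponent of density deconvolution with randomly updated associated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary sequence is read along an unobserved random walk that may stand still, and i.i.d. noise is added. The steps of the walk have a known generating function $\psi$, and the resulting signal is associated with summable covariances. Let $\theta$ be the probability that planar Brownian motion from the origin reaches the unit circle without meeting the image of the closed unit disc under $\psi$. We show that a marginal density which is supersmooth of order greater than one can be estimated with mean integrated squared error $n^{-\theta+o(1)}$ under any unknown noise of fixed location and bounded scale. If the bound on the covariance sum may grow slowly with $n$, this exponent is minimax, already for arbitrarily small symmetric perturbations of any given noise law. It is then also minimax for every known noise whose characteristic function vanishes on an interval. For Sobolev densities of order $\alpha$ and unknown symmetric ordinary smooth noise of order $\beta\in[1,\alpha+\frac12]$, the classical known-noise rate is attained if $\theta>2\alpha/(2\alpha+2\beta+1)$. Otherwise the minimax exponent is again $\theta$, in the same sense.

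**Keywords:** associated process; density deconvolution; unknown noise; harmonic measure; minimax rate

**MSC 2020:** 62G07, 62G20, 62M05, 30C85

## 1. Introduction

Let $Y_1,\dots,Y_n$ be observed from

$$Y_j=X_j+\varepsilon_j,\qquad j\in\mathbb N, \tag{1.1}$$

under the following assumptions.

- **(A1)** $X_j=\xi_{S_j}$, where $\{\xi_k\}_{k\in\mathbb Z}$ is strictly stationary with unknown marginal density $f_X\in L^2(\mathbb R)$. The *clock* $\{S_j\}$ is an unobserved random walk, independent of $\{\xi_k\}$, with $S_1=0$ and steps in $\{0,1,2,\dots\}$. The steps have a known generating function $\psi$, and $0<\psi(0)<1$.
- **(A2)** The $\varepsilon_j$ are i.i.d. and independent of $\{\xi_k\}$ and $\{S_j\}$. Their law need not be known.
- **(A3)** $\{X_j\}$ is square integrable and associated, and $\sum_{j\ge2}\operatorname{Cov}(X_1,X_j)\le B$ for some $B\ge1$.

Association means that any two bounded coordinatewise nondecreasing functions of $X_1,\dots,X_j$ have nonnegative covariance (Esary et al. [6]). Assumption (A1) describes a quantity that is updated at random times. It holds for every function of a stationary Markov jump process with bounded rates, observed at integer times, provided that its marginal density is square integrable. The goal is to estimate $f_X$.

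Deconvolution theory usually assumes that the noise is known and that its characteristic function $\varphi_\varepsilon$ has few zeros. See Fan [7] for the classical rates, and Hall and Meister [11] and Belomestny and Goldenshluger [1] for isolated zeros. Dependent signals were treated by Masry [15] and Comte et al. [4]. Our starting point is the work of Thuy and Phuong [21], who combined association with a known noise such that $\varphi_\varepsilon\neq0$ almost everywhere. For Sobolev densities of order $\alpha$ they obtained the rate $(\ln n/\ln\ln n)^{-2\alpha}$ under compactly supported noise. They obtained the classical rate $n^{-2\alpha/(2\alpha+2\beta+1)}$ under ordinary smooth noise of order $\beta\ge1$.

Their estimator uses only the marginal law of $Y_j$, so dependence enters as a cost. Dependence also carries information about the noise. Gassiat and Rousseau [10] and Gassiat et al. [8], [9] proved identifiability with unknown noise for dependent signals that take finitely many values or have light tails. The rates in [9] are logarithmic. With replicated measurements, the noise can be estimated as in Kotlarski [12], Delaigle et al. [5] and Capitao-Miniconi et al. [3]. In (1.1), however, light tails are not assumed, and we are not told which observations share a value of the signal.

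We ask how much of the information about the noise a single trajectory can supply. With $\mathbb D$ the open unit disc, put $E:=\psi(\overline{\mathbb D})$ and

$$\theta:=\mathbb P\big(\text{planar Brownian motion started at }0\text{ hits }\partial\mathbb D\text{ before }E\big). \tag{1.2}$$

For densities that are supersmooth of order greater than one, we obtain the rate $n^{-\theta+o(1)}$ under any suitably normalized unknown noise. We then prove that the exponent is sharp when $B$ is allowed to grow slowly. It is sharp near *every* noise law, and also for every known noise whose characteristic function vanishes on an interval. For a range of Sobolev classes, the same number decides whether the classical rate survives when a symmetric ordinary smooth noise is unknown.

Complex analysis and duality have given sharp exponents for linear functionals of mixtures; see Moitra and Saks [16], Polyanskiy et al. [17] and Polyanskiy and Wu [18]. We borrow that point of view. The new difficulty is that (1.1) is not linear in the unknowns: any change of the signal made to imitate noise is itself corrupted by noise. Lemmas 5.4 and 5.5 resolve this to all orders.

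Section 2 constructs the estimators, and Section 3 states the upper and lower bounds. Section 4 evaluates $\theta$ in examples. The proofs are in Section 5.

## 2. The estimator

We write $\varphi_U$ for the characteristic function of $U$, $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $\lesssim$ for an inequality up to a constant independent of $n$ and $B$.

For $N\ge1$ and $s=(s_0,\dots,s_N)$, let

$$\Psi(s):=\varphi_X(s_0+\dots+s_N)\prod_{\nu=0}^N\varphi_\varepsilon(s_\nu).$$

This is the characteristic function of $N+1$ noisy replicates of one value of the signal. We estimate it by extrapolating lagged characteristic functions to lag zero.

A complex polynomial $r$, together with numbers $0<\delta\le\frac14$ and $A\ge1$, is called *admissible* if $r(0)=1$, $|r|\le\delta$ on $E$, and the moduli of its coefficients sum to at most $A$. Its *efficiency* is

$$\theta_r:=\frac{\ln(1/(2\delta))}{\ln(A/\delta)}.$$

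Fix such an $r$. For an integer $m\ge1$, define coefficients $Q_k$ by

$$\sum_{\substack{l_1,\dots,l_N\ge0\\ l_1+\dots+l_N<m}}\ \prod_{\nu=1}^N\big(1-r(p_\nu)\big)r(p_\nu)^{l_\nu}=\sum_kQ_k\,p_1^{k_1}\cdots p_N^{k_N}. \tag{2.1}$$

Since $r(0)=1$, only indices with all $k_\nu\ge1$ occur. The total degree is at most $D:=(m+N)\deg r$. Put

$$\widehat\Psi_m(s):=\sum_k\frac{Q_k}{n-D}\sum_{j=1}^{n-D}\exp\Big(i\sum_{\nu=0}^Ns_\nu Y_{j+k_1+\dots+k_\nu}\Big).$$

We use the orders $m(x):=\max\{1,\lceil\ln x/\ln(A/\delta)\rceil\}$, $x>0$. They satisfy

$$(2\delta)^{m(x)}\le x^{-\theta_r},\qquad (2A)^{m(x)}\le2A\max\{1,x\}^{1-\theta_r}. \tag{2.2}$$

A constant can be moved from the signal to the noise, so a normalization is needed.

- **(A4)** For a known $h>0$, $|\varphi_\varepsilon-1|\le\frac1{10}$ on $[0,2h]$, and $\varphi_\varepsilon(h)$ is real.

Every noise law satisfies (A4) for small $h$ after subtraction of the constant $h^{-1}\arg\varphi_\varepsilon(h)$. No moments are required, and nothing is assumed about $\varphi_\varepsilon$ outside $[-2h,2h]$.

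Let $m=m(\sqrt n)$. For $s,u\in[0,h]$, let $\hat b(s,u)$ be the principal logarithm of the point of the disc $\{|z-1|\le\frac12\}$ nearest to $\widehat\Psi_m(s,u,-s-u)$. We estimate $g:=\operatorname{Log}\varphi_\varepsilon$ on $[0,h]$ by

$$\hat g(s):=\frac12\Re\,\hat b(s,0)+\frac ih\,\Im\Big(\int_0^h\hat b(s,u)\,du-\int_0^s\hat b(u,h)\,du\Big). \tag{2.3}$$

This is a form of phase recovery from the bispectrum; cf. Lii and Rosenblatt [14].

Take $T:=\ln n/\ln\ln n$ and $N:=\lceil T/h\rceil$. For $0\le t\le T$, put $s=t/(N+1)$ and

$$\hat\varphi(t):=\widehat\Psi_m(s,\dots,s)\,e^{-(N+1)\hat g(s)},\qquad \hat\varphi(-t):=\overline{\hat\varphi(t)}\quad(t>0).$$

The estimator is

$$\hat f(x):=\frac1{2\pi}\int_{-T}^T\hat\varphi(t)e^{-itx}\,dt.$$

Higher frequencies can be reached under the following assumption.

- **(A5)** The noise is symmetric, and $c_1(1+|t|)^{-\beta}\le\varphi_\varepsilon(t)\le c_2(1+|t|)^{-\beta}$ for all $t$, where $c_1,c_2,\beta>0$.

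In that case we use $\widehat\Psi$ as Delaigle et al. [5] use true replicates. Given $\alpha>0$, put $T_1:=n^{1/(2\alpha+2\beta+1)}$ and $x_t:=\sqrt n\,(1+|t|)^{-2\beta}$. With $\hat\varphi_Y$ the empirical characteristic function, define

$$\tilde\varphi_\varepsilon(t):=\max\big\{\Re\,\widehat\Psi_{m(x_t)}(t,-t),\ c_1^2(1+|t|)^{-2\beta}\big\}^{1/2},\qquad \tilde f(x):=\frac1{2\pi}\int_{-T_1}^{T_1}\frac{\hat\varphi_Y(t)}{\tilde\varphi_\varepsilon(t)}e^{-itx}\,dt.$$

## 3. Convergence results

The first proposition links the construction to (1.2). The second bounds the extrapolation error.

**Proposition 3.1.** *If $0<\theta'<\theta$, there is an admissible polynomial with $\theta_r>\theta'$.*

**Proposition 3.2.** *Assume (A1)–(A3) and $D\le n/2$. Put $\Pi(s):=\prod_\nu|\varphi_\varepsilon(s_\nu)|$ and $|s|_1:=\sum_\nu|s_\nu|$. Then*

$$\big(\mathbb E|\widehat\Psi_m(s)-\Psi(s)|^2\big)^{1/2}\le4^N(2\delta)^m\,\Pi(s)+(4A)^N(2A)^m\Big(\frac{6D+16B|s|_1^2\,\Pi(s)^2}n\Big)^{1/2}.$$

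We consider two smoothness conditions, each with a constant $L>0$.

- **(A6)** $\int|\varphi_X(t)|^2e^{|t|^\gamma}dt\le L$, where $\gamma>1$.
- **(A7)** $\int|\varphi_X(t)|^2(1+t^2)^\alpha dt\le L$, where $\alpha>0$.

**Theorem 3.3.** *Assume (A1)–(A4). Let $0<\theta'<\theta$ and choose $r$ with $\theta_r>\theta'$. For $n\ge n_0(r,\delta,A,h,\theta')$,*

$$\mathbb E\|\hat f-f_X\|^2\le Bn^{-\theta'}+\frac1{2\pi}\int_{|t|>T}|\varphi_X(t)|^2dt.$$

*In particular, $\mathbb E\|\hat f-f_X\|^2\lesssim Bn^{-\theta'}$ under (A6).*

**Theorem 3.4.** *Assume (A1)–(A3), (A5) and (A7), with $1\le\beta\le\alpha+\frac12$. Let $0<\theta'<\theta$ and choose $r$ with $\theta_r>\theta'$. Then*

$$\mathbb E\|\tilde f-f_X\|^2\lesssim B\big(n^{-2\alpha/(2\alpha+2\beta+1)}+n^{-\theta'}\big).$$

We turn to optimality. For a class $\mathcal F$ of densities and a class $\mathcal E$ of noise laws, let $R_n(\mathcal F,\mathcal E,B)$ be the minimax mean integrated squared error over all models satisfying (A1)–(A3) with $f_X\in\mathcal F$ and noise law in $\mathcal E$. The clock $\psi$ is fixed.

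For a random variable $\varepsilon^0$ and $0<a\le\frac14$, let $\mathcal E(\varepsilon^0,a)$ consist of the laws of $\varepsilon^0+\zeta$, where $\zeta$ is symmetric, independent of $\varepsilon^0$, and

$$|\zeta|\le a,\qquad \mathbb P(\zeta\ne0)\le a.$$

These perturbations preserve symmetry and compactness of the support. The following theorem is the main result.

**Theorem 3.5.** *Let $\mathcal F$ be the class defined by (A6) or by (A7). Let $\varepsilon^0$ have any law, and let $\theta'>\theta$.*

*(a) For every $a\in(0,\frac14]$ there is a constant $B$ such that $R_n(\mathcal F,\mathcal E(\varepsilon^0,a),B)\ge n^{-\theta'}$ for all large $n$.*

*(b) If $\varphi_{\varepsilon^0}$ vanishes on an interval, then $R_n(\mathcal F,\{\varepsilon^0\},(\ln n)^7)\ge n^{-\theta'}$ for all large $n$.*

**Corollary 3.6.** *Let $B_n\to\infty$ with $B_n=n^{o(1)}$. Then*

$$\lim_{n\to\infty}\frac{\ln R_n(\mathcal F,\mathcal E,B_n)}{\ln n}=-\theta$$

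*in each of the following cases.*

*(a) $\mathcal F$ is given by (A6), and $\mathcal E=\mathcal E(\varepsilon^0,a)$ with $\varepsilon^0$ arbitrary.*

*(b) $\mathcal F$ is given by (A6), the noise is known, its characteristic function vanishes on an interval, and $B_n\ge(\ln n)^7$.*

*(c) $\mathcal F$ is given by (A7), $\mathcal E=\mathcal E(\varepsilon^0,a)$ with $\varepsilon^0$ satisfying (A5), $1\le\beta\le\alpha+\frac12$, and $\theta\le2\alpha/(2\alpha+2\beta+1)$.*

Some comments are in order.

- If $\theta>2\alpha/(2\alpha+2\beta+1)$, Theorem 3.4 gives the known-noise rate of [21, Theorem 3.8(a)] with no logarithmic loss. We do not claim a matching lower bound in this regime.
- If $\theta>0$, then under (A7) Theorem 3.3 gives the rate $(\ln n/\ln\ln n)^{-2\alpha}$ of [21, Theorem 3.7]. The noise may now be unknown and unbounded, and $\varphi_\varepsilon$ may vanish on intervals. Some assumption such as (A1) is needed for this, since an i.i.d. signal is not identifiable under such noise.
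- The constant $B$ in Theorem 3.5(a) depends on $\theta'$. We do not determine the exact exponent for one fixed $B$.

## 4. Examples

Suppose that $E$ is the disc with diameter $[p_0,1]$, where $p_0>0$. The harmonic function $\Re\frac{1+p}{1-p}$ is bounded on $\mathbb D\setminus E$. Away from the point $1$, it equals $0$ on $\partial\mathbb D$ and $\frac{1+p_0}{1-p_0}$ on $\partial E$. Its value at the origin is $1$, so $\theta=2p_0/(1+p_0)$.

**E1: Bernoulli clock.** Let $\psi(z)=\kappa+(1-\kappa)z$. This covers functions of stationary Markov chains that stay put with probability at least $\kappa$ from every state. Here $p_0=2\kappa-1$ and

$$\theta=\max\{2-1/\kappa,\ 0\}.$$

Take $\alpha=\beta=2$, as for noise of Laplace type. The classical rate $n^{-4/9}$ is attained without knowledge of the noise if $\kappa>9/14$. For $\kappa<9/14$ and large $B$ it is not attainable.

**E2: geometric clock.** Let $\psi(z)=\kappa/(1-(1-\kappa)z)$. Then $p_0=\kappa/(2-\kappa)$ and $\theta=\kappa$. Thus the exponent is not determined by the holding probability $\psi(0)$.

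**E3: Poisson clock.** Let $\psi(z)=e^{\Lambda(z-1)}$. By uniformization, this covers functions of stationary Markov jump processes with jump rates at most $\Lambda$. If $\Lambda<\pi$, the segment $[-1,0]$ misses $E$, so $\theta>0$. If $\Lambda\ge\pi$, then $E$ contains the circle $|p|=e^{-\Lambda}$, so $\theta=0$.

For every clock, (A3) holds when $\{\xi_k\}$ is the standardized Gaussian autoregression with coefficient $\frac12$ used in [21]. Indeed, $\{X_j\}$ is then a stochastically monotone Markov chain with $\operatorname{Cov}(X_1,X_{1+j})=\psi(\frac12)^j$.

## 5. Proofs

We use standard facts of planar potential theory; see Ransford [19]. In particular, a connected set with more than one point is non-thin at every point of its closure. For the open or compact sets below, this means that Brownian motion started at such a point meets the set immediately.

### 5.1. Upper bounds

**Proof of Proposition 3.1.** For $R>1$, let $u_R(z)$ be the probability that Brownian motion from $z$ leaves $R\mathbb D$ before hitting $E$. The set $E$ is compact and connected and has more than one point. Hence $u_R$ is continuous and subharmonic in $R\mathbb D$, and vanishes on $E$. Also $u_R(0)\to\theta$ as $R\downarrow1$.

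Fix $R$ with $u_R(0)>\theta'$, a radius $R'\in(1,R)$, and a small $\eta>0$. Mollification and the Riesz decomposition give a function

$$u(z)=c\int\ln|z-y|\,\mu(dy)+\Re\phi(z)$$

with $|u-u_R|\le\eta$ on $R'\overline{\mathbb D}$. Here $c>0$, the function $\phi$ is holomorphic near $R'\overline{\mathbb D}$, and $\mu$ is a probability measure with a bounded, compactly supported density.

Draw $y_1,y_2,\dots$ independently from $\mu$, and put $F_k(z):=e^{k\phi(z)/c}\prod_{j\le k}(z-y_j)$. Almost surely, $(c/k)\ln|F_k(0)|\to u(0)$. Apply the uniform law of large numbers to $\ln\max\{|z-y|,\eta'\}$ with $\eta'$ small. It gives $(c/k)\ln|F_k|\le u+\eta$ on $R'\overline{\mathbb D}$ for large $k$. Thus $F:=F_k/F_k(0)$ satisfies

$$\sup_E|F|\le e^{-k(u_R(0)-4\eta)/c},\qquad \sup_{R'\overline{\mathbb D}}|F|\le e^{k(1-u_R(0)+4\eta)/c}.$$

Let $\delta$ be twice the first bound, and let $A$ be $R'/(R'-1)$ times the second. By Cauchy's estimates, for large $k$ a sufficiently long Taylor polynomial of $F$ is admissible with these constants. Its efficiency tends to $u_R(0)-4\eta$ as $k\to\infty$, and this exceeds $\theta'$ for small $\eta$. $\square$

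**Lemma 5.1** (Birkel [2]). *Let $U_1,\dots,U_d$ be associated and square integrable, and let $F,F'$ be real functions with bounded partial derivatives. Then*

$$|\operatorname{Cov}(F(U),F'(U))|\le\sum_{j,k}\|\partial_jF\|_\infty\|\partial_kF'\|_\infty\operatorname{Cov}(U_j,U_k).$$

**Proof of Proposition 3.2.** On the $L^2$ space of the sequence $\{\xi_k\}$, let $U$ be the shift and $M_t$ multiplication by $e^{it\xi_0}$. Both are unitary. Put $P:=\psi(U)$. By the spectral theorem, $\|r(P)\|\le\delta$.

Let all $k_\nu\ge1$. Averaging over the clock and the noise gives

$$\mathbb E\exp\Big(i\sum_\nu s_\nu Y_{j+k_1+\dots+k_\nu}\Big)=\prod_\nu\varphi_\varepsilon(s_\nu)\cdot\big\langle M_{s_0}P^{k_1}M_{s_1}\cdots P^{k_N}M_{s_N}1,\,1\big\rangle.$$

Replacing every $P^{k_\nu}$ by the identity turns the right side into $\Psi(s)$. Moreover, $\sum_{l\ge0}(I-r(P))r(P)^l=I$. By (2.1), the bias is therefore at most

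$$\Pi(s)\,2^N\sum_{l_1+\dots+l_N\ge m}\delta^{l_1+\dots+l_N}\le\Pi(s)\,4^N(2\delta)^m.$$

In the same way,

$$\sum_k|Q_k|\le(2A)^N\sum_{l_1+\dots+l_N<m}A^{l_1+\dots+l_N}\le(4A)^N(2A)^m.$$

Fix $k$, and let $Z_j$ be the exponential above. If $|j-j'|\le D$, we use $|\operatorname{Cov}(Z_j,Z_{j'})|\le1$. Otherwise $Z_j$ and $Z_{j'}$ involve different noise variables, which contribute the factor $\Pi(s)^2$. Lemma 5.1, applied to real and imaginary parts, then gives

$$\sum_{j':\,|j-j'|>D}|\operatorname{Cov}(Z_j,Z_{j'})|\le8B|s|_1^2\,\Pi(s)^2.$$

So the average of the $Z_j$ has variance at most $(6D+16B|s|_1^2\Pi(s)^2)/n$. Minkowski's inequality completes the proof. $\square$

**Proof of Theorem 3.3.** Here $N=o(\ln n)$ and $D=O(\ln n)$. By Proposition 3.2 and (2.2), every value of $\widehat\Psi_m$ used in $\hat f$ has root mean square error at most $e_n:=\sqrt B\,n^{-\theta_r/2+o(1)}$, uniformly.

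Let $s,u\in[0,h]$. By (A4), $\Psi(s,u,-s-u)$ lies within $\frac3{10}$ of $1$, and its logarithm is

$$b(s,u)=g(s)+g(u)+\overline{g(s+u)}.$$

Hence $\Re\,b(s,0)=2\Re\,g(s)$ and

$$\Im\Big(\int_0^hb(s,u)\,du-\int_0^sb(u,h)\,du\Big)=h\,\Im g(s)-s\,\Im g(h)=h\,\Im g(s).$$

Thus (2.3) is exact for $b$ and $g$. Projection on the disc followed by the logarithm is $2$-Lipschitz. So $\hat g(s)$ has root mean square error at most $5e_n$.

Both $|\Re\hat g|$ and $|\Re g|$ are at most $\frac12$, and $\varphi_X(t)=\Psi(s,\dots,s)e^{-(N+1)g(s)}$. Therefore

$$\big(\mathbb E|\hat\varphi(t)-\varphi_X(t)|^2\big)^{1/2}\le(5N+6)\,e^{(N+1)/2}e_n=\sqrt B\,n^{-\theta_r/2+o(1)}.$$

Parseval's identity gives the first claim. Under (A6), the remaining integral is at most $Le^{-T^\gamma}=o(1/n)$. $\square$

**Proof of Theorem 3.4.** Let $|t|\le T_1$. Since $4\beta\le2\alpha+2\beta+1$, we have $T_1^{4\beta}\le n$ and $x_t\ge4^{-\beta}$. Since $\beta\ge1$, the function $t\varphi_\varepsilon(t)$ is bounded. Proposition 3.2 and (2.2) give

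$$(1+|t|)^{4\beta}\,\mathbb E\big|\widehat\Psi_{m(x_t)}(t,-t)-\varphi_\varepsilon(t)^2\big|^2\lesssim(m(x_t)+B)\,x_t^{-2\theta_r}\lesssim Bx_t^{-2\theta'}.$$

The truncation in $\tilde\varphi_\varepsilon^2$ does not increase the error, and $|\varphi_\varepsilon/\tilde\varphi_\varepsilon-1|\le|\varphi_\varepsilon^2-\tilde\varphi_\varepsilon^2|/\tilde\varphi_\varepsilon^2$. Lemma 5.1 also gives $\operatorname{Var}\hat\varphi_Y(t)\le(1+8Bt^2\varphi_\varepsilon(t)^2)/n\lesssim B/n$. Consequently,

$$\mathbb E\Big|\frac{\hat\varphi_Y(t)}{\tilde\varphi_\varepsilon(t)}-\varphi_X(t)\Big|^2\lesssim\frac{B(1+|t|)^{2\beta}}n+B|\varphi_X(t)|^2(1+|t|)^{4\beta\theta'}n^{-\theta'}.$$

Integrating and using (A7), we obtain

$$\mathbb E\|\tilde f-f_X\|^2\lesssim T_1^{-2\alpha}+\frac{BT_1^{2\beta+1}}n+Bn^{-\theta'}+BT_1^{-2\alpha}\Big(\frac{T_1^{4\beta}}n\Big)^{\theta'},$$

which proves the theorem. $\square$

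### 5.2. Lower bounds

Since $E$ has interior points, $\theta<1$. It suffices to prove both parts of Theorem 3.5 with the bound $n^{-\theta'-o(1)}$, for every $\theta'\in(\theta,1)$. Fix such a $\theta'$, and fix $\omega\in(\theta,\theta')$.

**Lemma 5.2.** *There is $q\in(0,1)$ with the following properties. Put $\tilde\psi(z):=\psi((1-q)z)/\psi(1-q)$ and $E_\varrho:=\tilde\psi(\varrho\overline{\mathbb D})$.*

*(a) Every polynomial $H$ satisfies $|H(0)|\le(\sup_{E_1}|H|)^{1-\omega}(\sup_{\overline{\mathbb D}}|H|)^\omega$.*

*(b) For every $\eta>0$ there is $\varrho<1$ such that $\sup_{E_1}|H|\le e^{\eta\deg H}\sup_{E_\varrho}|H|$ for all polynomials $H$.*

**Proof.** (a) Since $\psi(0)>0$, we have $E\cap\partial\mathbb D=\{1\}$. Also, $E$ is the closure of the connected open set $\psi(\mathbb D)$. Hence, with probability $1-\theta$, Brownian motion from $0$ enters $\psi(\mathbb D)$ before leaving $\mathbb D$. For some $\varrho<1$ it therefore meets $\psi(\varrho\overline{\mathbb D})$ before leaving $\mathbb D$ with probability greater than $1-\omega$. This compact set lies in $E_1$ when $q$ is small. The two-constants theorem for $\ln|H|$ gives (a).

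(b) Fix $R\in(1,1/(1-q))$, and put $\mu(\varrho):=\ln\sup_{E_\varrho}|H|$ for $H\neq0$. The set $E_1$ contains a disc and $E_R$ is bounded, so $\mu(R)-\mu(1)\le C\deg H$. By the three-circles theorem, $\mu$ is convex in $\ln\varrho$. Hence

$$\mu(1)-\mu(\varrho)\le C\deg H\cdot\frac{\ln(1/\varrho)}{\ln R}.\qquad\square$$

Fix this $q$, and put $\bar q:=1-\psi(1-q)$.

**The signals.** Let $G=G_0+\sigma G_1$, where $G_1$ is standard Laplace and independent of $G_0$. Choose $G_0$ with finite variance and with a characteristic function that is positive on some interval $(-c_0,c_0)$ and zero elsewhere. A density proportional to $(\sin(c_0x/4)/x)^4$ will do. The logarithm of the density of $G$ is then $\sigma^{-1}$-Lipschitz.

Let $W=(W_0,W_1,\dots)$ be a bounded random sequence, independent of $G$. Mark each integer independently with probability $q$, and attach an independent copy of $(G,W)$ to each mark. Set

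$$\xi_k:=G+W_{k-k'},$$

using the copy attached to the last mark $k'\le k$. This sequence is stationary, and $X_j=\xi_{S_j}$ satisfies (A1). Moreover,

$$|\varphi_X(t)|\le\frac{\mathbf 1\{|t|\le c_0\}}{1+\sigma^2t^2},$$

so $f_X\in\mathcal F$ for all large $\sigma$, whatever the law of $W$.

Extend the clock to $j\in\mathbb Z$, and call $j$ a *renewal* if $(S_{j-1},S_j]$ contains a mark. Renewals occur independently, with probability $\bar q$. Conditionally on not being a renewal, a step has generating function $\tilde\psi$. Thus, from one renewal to the next, the signal runs through an initial part of the *fresh path*

$$(G+W_{\tau_1},\ G+W_{\tau_2},\ \dots).$$

Here $\tau$ is an independent random walk with step generating function $\tilde\psi$, and $\tau_1$ is the distance to the last mark at a renewal. Both $\tau_1$ and the steps have exponential moments, and $\mathbb P(\tau_1=0)>0$. The fresh paths can be taken i.i.d. and independent of the set of renewals.

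**Lemma 5.3.** *If $\sup_k|W_k|\le a$ and $\sigma\ge30a/\bar q$, then $\{X_j\}$ is associated and*

$$\sum_{j\ge2}\operatorname{Cov}(X_1,X_j)\le\frac{\operatorname{Var}G+4a^2}{\bar q}.$$

**Proof.** Only the event that $(1,j]$ contains no renewal contributes to $\operatorname{Cov}(X_1,X_j)$. By the Cauchy–Schwarz inequality, the contribution is at most $(1-\bar q)^{j-1}(\operatorname{Var}G+4a^2)$. This proves the covariance bound.

The remaining part of the current path is a Markov chain on the sequences of oscillation at most $2a$, and $X_j$ is its first coordinate. From a state $x$, it moves according to

$$\nu_x=(1-\bar q)\,\delta_{\text{shift of }x}+\bar q\,(\text{law of a fresh path}).$$

This kernel is monotone for the coordinatewise order. We claim that any two increasing events $\Gamma,\Gamma'$ have nonnegative covariance under $\nu_x$.

This is clear if they are nested. Otherwise, pick $y\in\Gamma\setminus\Gamma'$ and $y'\in\Gamma'\setminus\Gamma$. These sequences are incomparable, so all their terms lie in one interval $[c-2a,c+2a]$. A fresh path with $G\ge c+3a$ belongs to both events, and one with $G\le c-3a$ belongs to neither. Let $\pi_+$ and $\pi_-$ be the probabilities of these two cases, and let $\pi_0=1-\pi_+-\pi_-$.

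The Lipschitz property gives $\pi_\pm\ge\sigma f_G(c\pm3a)$, and therefore

$$\pi_0\le\frac{6a}\sigma e^{6a/\sigma}\min(\pi_+,\pi_-)\le\frac{\bar q}4\min(\pi_+,\pi_-).$$

In particular $\max(\pi_+,\pi_-)\ge\frac13$, so $\pi_0\le\bar q\,\pi_+\pi_-$. The shift of $x$ lies in at most one of $\Gamma\setminus\Gamma'$ and $\Gamma'\setminus\Gamma$. Hence the covariance is

$$\nu_x(\Gamma\cap\Gamma')\,\nu_x\big((\Gamma\cup\Gamma')^c\big)-\nu_x(\Gamma\setminus\Gamma')\,\nu_x(\Gamma'\setminus\Gamma)\ge\bar q^2\pi_+\pi_--\bar q\,\pi_0\ge0.$$

Now take two bounded increasing functions of a finite trajectory. Given all states but the last, their covariance is nonnegative, and their conditional expectations are again increasing. By induction, the chain started from a fixed state is associated. Sending the starting time to $-\infty$ proves the lemma. $\square$

**Patterns.** Put

$$\ell:=\lceil2\ln n/\bar q\rceil,\qquad v:=n^{-\theta'/2}.$$

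We write $x_n\preceq y_n$ if $x_n\le n^{o(1)}y_n$.

A *$k$-pattern* is a sequence $x_0^{L_0}\cdots x_{k-1}^{L_{k-1}}x_k^\infty$, where powers denote repetition, $L_i\ge1$, and the letters $x_i$ lie in $\{-k,\dots,k\}$. Adjacent letters may be equal, so every $k$-pattern is a $(k+1)$-pattern. The only $0$-pattern is the zero sequence.

Let $\mathcal W_k\subset\mathbb Z^\ell$ be the set of initial words of $k$-patterns. Let $\mathcal C_k$ be the convex hull of the laws of $(W_{\tau_1},\dots,W_{\tau_\ell})$ as $W$ ranges over the $k$-patterns. These laws are supported by $\mathcal W_k$. For $F:\mathbb Z^\ell\to\mathbb R$, write $\lambda F$ for its integral under $\lambda$, and define

$$\|F\|_k:=\sup_{\lambda\in\mathcal C_k}|\lambda F|,\qquad|F|_k:=\max_{\mathcal W_k}|F|.$$

With $e_j$ the coordinate vectors, let

$$\mathcal G_jF(w):=\tfrac12F(w+e_j)+\tfrac12F(w-e_j)-F(w),\qquad\mathcal G:=\sum_{j=1}^\ell\mathcal G_j.$$

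The kernel $e^{v\mathcal G}$ adds to each coordinate, independently, the sum of a Poisson$(v)$ number of random signs.

**Lemma 5.4.** *Fix $k$, and let $F$ depend on $n$.*

*(a) We have $|F|_k^2\preceq\|F^2\|_k$.*

*(b) Suppose that $\|F\|_{k+2}\preceq d_1$ and $|F|_{k+2}\preceq d_2$, where $n^{-C}\le d_1\le d_2\le1$ for a constant $C$. Then*

$$\|\mathcal GF\|_k\preceq d_1^{1-\omega}d_2^\omega,\qquad|\mathcal GF|_k\preceq d_2.$$

**Proof.** (a) A word $w\in\mathcal W_k$ changes its letter at most $k$ times. For a large constant $M$, there is probability bounded below that $\tau$ moves at each of these times and $\tau_\ell\le M\ell$. The positions reached by these moves have at most $(M\ell)^k$ possible values. Let a pattern switch letters at the most likely of these values. It then produces $w$ with probability at least $c\ell^{-k}$, which proves (a).

(b) The second claim follows from $|\mathcal GF|_k\le2\ell|F|_{k+2}$. We prove the first in four steps.

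*Step 1: generating functions.* Fix letters $x=(x_0,\dots,x_k)$. Let the $L_i$ be independent and geometric, with $\mathbb P(L_i=u)=(1-p_i)p_i^{u-1}$. Let $H_x^F(p)$ be the expectation of $F$ on the first $\ell$ terms of this random pattern. Only $\min(L_i,\ell)$ matters. So $H_x^F$ is a polynomial of degree less than $\ell$ in each variable, and

$$|H_x^F|\le(2\ell)^k|F|_k\quad\text{on }\overline{\mathbb D}^k. \tag{5.1}$$

Put $[F]_k:=\max_x\sup_{E_1^k}|H_x^F|$. Shorter strings of letters are included, by repeating the last letter.

Let $\lambda_{x,L}$ be the law of the pattern with fixed lengths $L$, read along $\tau$. The function

$$J_x^F(z):=\sum_L(\lambda_{x,L}F)\prod_{i<k}(1-z_i)z_i^{L_i-1}$$

is holomorphic on $\mathbb D^k$.

For $z\in(0,1)^k$, it is the expectation of $F$ when the geometric pattern with parameters $z$ is read along $\tau$. The index of the run being read is then a nondecreasing Markov chain. It stays at $i<k$ with probability $\tilde\psi(z_i)$. Conditioning on the set $I\ni k$ of visited indices gives

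$$J_x^F(z)=\sum_Ic_I(z)\,H_{x_I}^F\big((\tilde\psi(z_i))_{i\in I\setminus\{k\}}\big), \tag{5.2}$$

where $x_I=(x_i)_{i\in I}$ and

$$c_I(z)=\sum_L\mathbb P(I\mid L)\prod_{i<k}(1-z_i)z_i^{L_i-1}.$$

The $c_I$ are holomorphic on $\mathbb D^k$ and do not depend on $n$ or $F$. Hence (5.2) holds on all of $\mathbb D^k$. The coefficient $c_*$ of the full index set is not identically zero.

*Step 2: $[F]_k\preceq\|F\|_k$ for every fixed $k$.* Let $\varrho<\varrho'<1$. Every holomorphic $\phi$ on $\mathbb D^k$ satisfies

$$\sup_{\varrho\overline{\mathbb D}^k}|\phi|\le C_{\varrho,\varrho'}\sup_{\varrho'\overline{\mathbb D}^k}|c_*\phi|. \tag{5.3}$$

Indeed, $\ln|\phi|$ is dominated by its Poisson integral over the torus of radius $\varrho'$, and $\ln|c_*|$ is integrable on that torus.

On compact subsets of the polydisc, $|J_x^F|\lesssim\|F\|_k$. Use (5.2), (5.3) and induction on the number of letters. For every $\varrho<1$, this gives $|H_x^F|\le C_\varrho\|F\|_k$ on $E_\varrho^k$. Now apply Lemma 5.2(b) in each variable, and recall that $\ell=O(\ln n)$.

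*Step 3: $[\mathcal GF]_k\preceq d_1^{1-\omega}d_2^\omega$.* Let $x'$ consist of at most $k+3$ letters of modulus at most $k+2$. Step 2, (5.1) and Lemma 5.2(a) show that

$$|H_{x'}^F(p')|\preceq d_1^{1-\omega}d_2^\omega \tag{5.4}$$

whenever one coordinate of $p'$ is $0$ and the others lie in $E_1$.

Return to the geometric pattern with letters $x$. Let $u_j$ be the number of terms of its last run that precede its $j$th term. Introduce a further variable $p_k$, and put

$$\Phi(p_0,\dots,p_k):=\mathbb E\sum_{j\le\ell}p_k^{u_j}\,\mathcal G_jF.$$

This polynomial has degree less than $\ell$ in each variable, and equals $H_x^{\mathcal GF}$ at $p_k=1$. We may sum over all $j\geq 1$, because changing a term beyond the $\ell$th does not affect $F$.

Write $\langle\cdots\rangle$ for the expectation of $F$ when run $i$ is replaced by the displayed string. The positions in run $i$ contribute to $\Phi$ the sums

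$$\sum_{u,u'\ge0}(1-p_i)p_i^{u+u'}\langle x_i^u\,y\,x_i^{u'}\rangle\quad(i<k),\qquad\sum_{u\ge0}p_k^u\langle x_k^u\,y\,x_k^\infty\rangle\quad(i=k),$$

with coefficients $\frac12,\frac12,-1$ for $y=x_i+1,\ x_i-1,\ x_i$.

Separate the terms with $u=0$ or $u'=0$. Summing over a run length $u\ge1$ with weights $p^u$ produces $p/(1-p)$ times a geometric run with parameter $p$. The single letter $y$ is a geometric run with parameter $0$.

Thus, on $E_\varrho^{k+1}$, the polynomial $\Phi$ is a combination of boundedly many terms of the form (5.4). The coefficients are bounded in terms of $\varrho$. Lemma 5.2(b) extends the bound to $E_1^{k+1}$. Since $1\in E_1$, Step 3 follows.

*Step 4: return to probability laws.* Apply (5.2) to $\mathcal GF$, divide by $\prod(1-z_i)$, and use Cauchy's estimates. If all $L_i\le M\ell$, then for every $\varrho<1$,

$$|\lambda_{x,L}\,\mathcal GF|\le C_\varrho\,\varrho^{-kM\ell}[\mathcal GF]_k.$$

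So these integrals are uniformly $\preceq[\mathcal GF]_k$, for each fixed integer $M$.

For general $L$, replace each $L_i$ by $\min(L_i,M\ell)$. This changes the integral by at most $2|\mathcal GF|_k\,\mathbb P(\tau_\ell\ge M\ell)$. By Chernoff's bound, this is $\preceq n^{-C}\le d_1$ when $M$ is large. Step 3 completes the proof. $\square$

For probability laws on $\mathbb Z^\ell$, Le Cam's divergence [13] is

$$\Delta(\mu,\mu'):=\sum_w\frac{(\mu(w)-\mu'(w))^2}{\mu(w)+\mu'(w)}=\max_{|F|\le1}\big\{2(\mu-\mu')F-(\mu+\mu')F^2\big\}.$$

It dominates the squared Hellinger distance. The $n$-fold products are therefore within $\sqrt{n\Delta}$ in total variation. Let $\chi$ be the uniform law on $\{\pm e_1,\dots,\pm e_\ell\}$.

**Lemma 5.5.** *(a) There are an integer $K>2/\theta'$, independent of $n$, and laws $\lambda,\lambda'\in\mathcal C_K$ such that $\Delta(\lambda e^{v\mathcal G},\lambda')=o(1/n)$.*

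*(b) There are $\lambda,\lambda'\in\mathcal C_2$ such that $\Delta((1-v)\lambda+v\chi,\lambda')=o(1/n)$.*

**Proof.** Let $\mathcal N=e^{v\mathcal G}$ in (a). In (b), let $\mathcal NF=(1-v)F+v\chi F$ and $K=2$. Let $\Delta_*$ be the infimum of $\Delta(\lambda\mathcal N,\lambda')$ over $\lambda,\lambda'\in\mathcal C_K$.

The expression maximized in the formula for $\Delta$ is affine in $(\lambda,\lambda')$. It is concave and continuous in $F$ on the compact product space $[-1,1]^{\mathbb Z^\ell}$. The minimax theorem [20] therefore gives a single $F$ with $|F|\le1$ such that

$$2\lambda\mathcal NF-2\lambda'F-\lambda'F^2\ge\Delta_*\qquad\text{for all }\lambda,\lambda'\in\mathcal C_K. \tag{5.5}$$

For $k\le K$, put $D_k:=\|\mathcal NF-F\|_k$. Taking $\lambda=\lambda'$ in (5.5) gives

$$\Delta_*\le2D_k,\qquad\|F^2\|_k\le2D_k.$$

For arbitrary $\lambda,\lambda'\in\mathcal C_k$, (5.5) gives $\lambda'F-\lambda F\le D_k$. The point mass at the zero word belongs to $\mathcal C_k$. By Lemma 5.4(a), the function $F_0:=F-F(0)$ thus satisfies

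$$\|F_0\|_k\le D_k,\qquad|F_0|_k\preceq D_k^{1/2}. \tag{5.6}$$

(a) Fix an integer $J\ge2/\omega$. Suppose that $k+2J\le K$ and $D_{k+2J}\preceq d$, where $v^{2/\omega}\le d\le1$. Start from (5.6) and apply Lemma 5.4(b) repeatedly. For $1\le j\le J$,

$$\|\mathcal G^jF\|_k\preceq d^{(1+(1-\omega)^j)/2}\le d^{1-j\omega/2}.$$

The Taylor expansion of $e^{v\mathcal G}F$ to order $J$ has remainder at most $(2\ell v)^{J+1}$. Since $vd^{-\omega/2}\le1$ and $v^J\le d$, we get

$$D_k\preceq d\sum_{j=1}^J(vd^{-\omega/2})^j+v^{J+1}\preceq v\,d^{1-\omega/2}.$$

Thus a bound $v^t$ at level $k+2J$ yields the bound $v^{1+(1-\omega/2)t}$ at level $k$. Starting from $t=0$, these exponents increase to $2/\omega$. They exceed $2/\theta'$ after some number $i$ of steps, which depends only on $\omega$ and $\theta'$.

Take $K=2Ji$ and start from $D_K\le2$. Then $\Delta_*\le2D_0\preceq v^t$ for some $t>2/\theta'$. Hence $\Delta_*=o(1/n)$.

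(b) We have $\chi F_0=\mathcal GF_0(0)/\ell$, so

$$D_2\le v\big(\|\mathcal GF_0\|_0+\|F_0\|_2\big).$$

By (5.6) and Lemma 5.4(b), the bound $D_2\preceq d$ implies $D_2\preceq vd^{1-\omega/2}$. The same iteration applies. $\square$

**Proof of Theorem 3.5.** Except on an event of probability at most $n(1-\bar q)^\ell\le1/n$, every $j\in\{1,\dots,n\}$ has a renewal in $(j-\ell,j]$. The data then involve only the first $\ell$ terms of at most $n$ fresh paths.

(a) Take $K,\lambda,\lambda'$ from Lemma 5.5(a). Each of the two laws comes from a random $K$-pattern. Multiply these patterns by $a/K$, and use them as $W$ to build signals $X$ and $X'$. For a large constant $\sigma$, both densities lie in $\mathcal F$. By Lemma 5.3, both signals satisfy (A3) with a constant $B$.

Let $\zeta$ be $a/K$ times the sum of a Poisson$(v)$ number of random signs. Compare $X$ observed with noise $\varepsilon^0+\zeta$ and $X'$ observed with noise $\varepsilon^0$. The renewals, the levels $G$ and the copies of $\varepsilon^0$ have the same law in both models. The remaining input consists of $n$ independent words, with law $\lambda e^{v\mathcal G}$ in one model and $\lambda'$ in the other. The two laws of $(Y_1,\dots,Y_n)$ are therefore at total variation distance $o(1)$.

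The same comparison for a single coordinate gives, uniformly in $t$,

$$\varphi_{X'}(t)=\varphi_X(t)\,e^{-v(1-\cos(at/K))}+o(n^{-1/2}).$$

We have $|\varphi_X|\ge\frac12$ on a neighbourhood of $0$ that does not depend on $n$, and $n^{-1/2}=o(v)$. Hence

$$\|f_X-f_{X'}\|^2\gtrsim v^2=n^{-\theta'}.$$

Finally, condition the Poisson number in $\zeta$ to be at most $K$. This changes the law of the data by $O(nv^{K+1})=o(1)$. For large $n$, it places the noise in $\mathcal E(\varepsilon^0,a)$. Le Cam's two-point bound proves (a).

(b) Let $I\subset(0,\infty)$ be a compact interval of positive length on which $\varphi_{\varepsilon^0}$ vanishes, and take $c_0>\max I$. Place copies of the standard bump function $e^{-1/(1-t^2)}$ on $I$ and $-I$, and let $u$ be the inverse Fourier transform of their sum. Then $u$ is real and even, $\int u=0$, and $|u(x)|\le Ce^{-c\sqrt{|x|}}$.

Scale $u$ so that its positive and negative parts $u_+$ and $u_-$ are probability densities. They have the same convolution with the law of $\varepsilon^0$.

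Take $\lambda,\lambda'$ from Lemma 5.5(b). Build two signals $X^\pm$ in which $W$ is a random $2$-pattern multiplied by a height $V$. Choose them so that the sampled integer word and $V$ have the joint law

$$\frac{(1-v)\,\lambda\otimes u_\pm+\lambda'\otimes u_\mp}{2-v}.$$

Replacing $\lambda'$ by $(1-v)\lambda+v\chi$ changes the law of $n$ such pairs by $o(1)$, and the law of one pair by $o(n^{-1/2})$. The replacement gives

$$\frac{(1-v)\,\lambda\otimes(u_++u_-)+v\,\chi\otimes u_\mp}{2-v}.$$

The first term does not depend on the sign. In the second, $V$ enters at most one observation, where the noise makes $u_+$ and $u_-$ indistinguishable. So the data from $X^+$ and $X^-$ have laws at total variation distance $o(1)$. For the signals themselves,

$$\varphi_{X^-}(t)-\varphi_{X^+}(t)=\frac{(1+o(1))\,v}{2\ell}\,\varphi_G(t)\int e^{itx}u(x)\,dx+o(n^{-1/2}).$$

Now condition on $|V|\le(\ln n)^3$. This alters each of these laws by less than any power of $n$. Take $\sigma=60(\ln n)^3/\bar q$. By Lemma 5.3, both signals are associated, with covariance sums $O((\ln n)^6)$. Their densities lie in $\mathcal F$ for large $n$.

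On $I$ we have $\varphi_G\gtrsim(\ln n)^{-6}$. Therefore

$$\|f_{X^+}-f_{X^-}\|^2\gtrsim n^{-\theta'}(\ln n)^{-14},$$

and the two-point bound proves (b). $\square$

**Proof of Corollary 3.6.** Theorem 3.5 gives the lower bounds. If $\theta=0$, the zero estimator gives the upper bounds.

Let $\theta>0$. In cases (a) and (b), subtract from the data a constant determined by $\varepsilon^0$ and choose $h$ small. All noise laws in $\mathcal E$ then satisfy (A4), and Theorem 3.3 applies. In case (c), we have $\frac12\le\varphi_\zeta\le1$. So all noise laws in $\mathcal E$ satisfy (A5) with common constants, and Theorem 3.4 applies. Letting $\theta'\uparrow\theta$ completes the proof. $\square$
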